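# Additive Gaussian Process Regression on Halton and Sobol' Designs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gaussian process models with an additive Matérn correlation are valued because they can predict at a one-dimensional rate. Whether they do so depends on the experimental design. In this work, we ask whether the standard low-discrepancy designs deliver this rate. We prove that any $n$ consecutive points of an unscrambled Halton, Sobol' or Faure sequence give an expected uniform prediction error of order $n^{-\nu}\sqrt{\log n}$, for every smoothness $\nu>0$ and every fixed dimension. No $n$-point design has a smaller order. In contrast, the Hammersley design, which combines Halton columns with one equally spaced column, has an error of order at least $n^{-\nu/2-1/4}$, as does every rank-1 lattice. The proof shows that the columns of a Halton-type design can be confounded through step functions, but not through polynomial pieces with nonzero slope. All proofs are in the Supplementary Materials at the end of the article.

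## 1 Introduction

An expensive computer code can be run only a limited number of times, and the runs are usually planned before a surrogate model is chosen. General-purpose designs, such as Latin hypercubes and low-discrepancy sequences, are therefore common. Gaussian process regression is a standard surrogate, but with an isotropic Matérn correlation of smoothness $\nu$, its expected uniform error from $n$ runs in $d$ dimensions is at least of order $n^{-\nu/d}\sqrt{\log n}$ (Tuo and Wang, 2020). Additive correlations (Duvenaud et al., 2011; Durrande et al., 2012) are meant to remove $d$ from the exponent.

Chen and Tuo (2020) build projection pursuit Gaussian process regression on this idea. They announce the rate $n^{-\nu}\sqrt{\log n}$ for the additive model and attribute it to designs with good projections, such as Latin hypercubes. Their formal statement is in a supplement that was not available to us, and we do not use it. Their main numerical comparisons are run on Halton points. This raises a question: does the Halton design attain the rate? One-dimensional projections cannot decide it, because only the sum of the components is observed, and the design must also tell the components apart.

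Earlier results do not settle the question. The optimal rate is easy to reach by varying one input at a time, at the price of leaving the interior of the cube empty. General methods construct good designs from a given kernel or approximation space (Santin and Haasdonk, 2017; Krieg et al., 2024; Neumayer et al., 2026). For mixed smoothness, Käßemodel et al. (2026) obtain optimal explicit designs by combining sparse grids with scaled Hammersley sets. Zou and Ding (2024) derive a sampling inequality for additive functions from a restricted isometry type property, in a study of back-fitting. For classical point sets used without modification, the closest result we know is negative. Byrenheid et al. (2017) show that every rank-1 lattice confounds two frequencies of size at most $\sqrt n$ on two different axes, and so loses half of the Sobolev smoothness. A similar confounding occurs on Sobol' points, which suggests the same loss.

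In this work, we show that the loss does not occur. The Halton, Sobol' and Faure sequences attain the optimal order, with no additional logarithm, for all $\nu>0$ and all sample sizes. The Hammersley design, usually regarded as an improved Halton design, does suffer the loss. To our knowledge, both facts are new. They reverse the ranking suggested by quasi-uniformity, which favors lattices over these sequences (Sakai and Goda, 2026).

Section 2 reviews the model and the designs. Section 3 states the main results. Section 4 treats designs and models for which the rate fails, and Section 5 discusses what remains open.

## 2 Review on additive models and Halton-type designs

### 2.1 Prediction error of additive models

Let $\Omega=[0,1]^d$ with $d\ge2$, and write $x=(x_{(1)},\dots,x_{(d)})$. Let $Z$ be a continuous Gaussian process with mean zero, variance $\sigma^2$ and correlation
$$\Phi(x)=\frac1d\sum_{j=1}^d\Phi_1(x_{(j)}),$$
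where $\Phi_1$ is a Matérn correlation with smoothness $\nu>0$. Let $Y$ be the vector of values of $Z$ at $n$ design points $x_i$. The predictor with nugget $\delta\ge0$ is
$$\hat Z(x)=r^T(x)(K+\delta I)^{-1}Y,$$
where $r(x)=(\Phi(x-x_i))_i$ and $K=(\Phi(x_i-x_{i'}))_{ii'}$. A generalized inverse is used if necessary.

Put $s=\nu+1/2$. The reproducing kernel Hilbert space $\mathcal H$ of $\Phi$ on $\Omega$ consists of the functions $f(x)=\sum_jf_j(x_{(j)})$ with $f_j\in H^s(0,1)$. Its squared norm is equivalent to the infimum of $\sum_j\|f_j\|_{H^s}^2$ over such representations (Aronszajn, 1950; Wendland, 2005, Chapter 10).

Let $\ell$ be a finite linear combination of point evaluations. The usual duality for kriging reads
$$\min_{a\in\mathbb R^n}\Big\{\frac{\mathbb E(\ell(Z)-a^TY)^2}{\sigma^2}+\delta\|a\|^2\Big\}=\sup_{f\ne0}\frac{\ell(f)^2}{\|f\|_{\mathcal H}^2+\delta^{-1}\sum_if(x_i)^2},\tag{1}$$
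and a minimizer satisfies $a^TY=\ell(\hat Z)$. For $\delta=0$, the supremum is taken over functions vanishing on the design and the last sum is omitted. In particular, for every $\delta\geq 0$ and every nonzero $f\in\mathcal H$ vanishing on the design,
$$\mathbb E\big(\ell(Z-\hat Z)\big)^2\ge\sigma^2\ell(f)^2/\|f\|_{\mathcal H}^2.\tag{2}$$

### 2.2 Halton-type designs

We use the common description of these sequences due to Tezuka (1993). The index set $R$ is one of the following.

- *Integer case.* $R=\{0,1,2,\dots\}$, and $|B|=B$.
- *Polynomial case.* $R=\mathbb F_p[z]$ for a prime $p$, and $|B|=p^{\deg B}$. The integer with base-$p$ expansion $\sum i_ap^a$ is identified with $\sum i_az^a$.

Arithmetic on indices is that of $R$. Inequalities between indices, and the word "consecutive", refer to the corresponding integers.

Let $\beta_1,\dots,\beta_d$ be pairwise coprime integers larger than one, or pairwise coprime monic nonconstant polynomials. Put $b_j=|\beta_j|$. Let $\psi_j$ be a permutation of the digits $\{0,\dots,b_j-1\}$ with $\psi_j(0)=0$. Expanding an index in base $\beta_j$, define
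$$h_j\Big(\sum_{a\ge0}i_a\beta_j^a\Big)=\sum_{a\ge0}\psi_j(i_a)\,b_j^{-a-1},\qquad x_i=(h_1(i),\dots,h_d(i)).$$
A *Halton-type design* is a set $\{x_i:i\in J\}$, where $J$ consists of $n$ consecutive indices.

The integer case contains the sequence of Halton (1960) and its digit-permuted variants. The sequence of Faure (1982) has $\beta_j=z-(j-1)$, with $p\ge d$ and identity permutations.

The sequence of Sobol' (1967) has $p=2$, $\beta_1=z$, and distinct primitive polynomials as the other bases. To see this, let $\beta_j$ have degree $e$, and let $\Psi$ be the $\mathbb F_2$-linear map that sends $z^{k-1}$ to the $k$th direction number. The recurrence for the direction numbers says that $\Psi(\beta_ji)=2^{-e}\Psi(i)$. The conditions on their initial values say that $\psi_j=2^e\Psi$ permutes the digits. Hence $\Psi=h_j$.

Throughout, $c$ and $C$ denote positive constants that may depend on $d$, $\Phi_1$, the bases and the permutations. They never depend on $n$, $J$, $\sigma$ or $\delta$.

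## 3 Rate of convergence under Halton-type designs

Our main result is a sampling inequality.

**Theorem 1.** *For every $\nu>0$, every Halton-type design of size $n\ge1$ and every $f\in\mathcal H$,*
$$\sup_{x\in\Omega}|f(x)|\le C\Big\{n^{-\nu}\|f\|_{\mathcal H}+\Big(\sum_{i\in J}f(x_i)^2\Big)^{1/2}\Big\}.$$

It determines the order of the prediction error.

**Theorem 2.** *Let $n\ge2$, $0\le\delta\le1$ and $\varepsilon_n=n^{-\nu}+(\delta/n)^{\nu/(2\nu+1)}$. Under a Halton-type design,*
$$\sup_{x\in\Omega}\mathbb E(Z(x)-\hat Z(x))^2\le C\sigma^2\varepsilon_n^2,\qquad \mathbb E\sup_{x\in\Omega}|Z(x)-\hat Z(x)|\le C\sigma\varepsilon_n\sqrt{\log n}.$$
*Under any design of size $n$, these two quantities are at least $c\sigma^2n^{-2\nu}$ and $c\sigma n^{-\nu}\sqrt{\log n}$, respectively. Thus Halton-type designs have the optimal order whenever $\delta\le n^{-2\nu}$.*

The upper bounds use only Theorem 1, so they persist, with other constants, if a design contains a Halton-type design of size at least $n/2$. This gives explicit optimal Latin hypercubes of every size. Indeed, let $2^k\le n<2^{k+1}$. Each column of the first $2^k$ Sobol' points is a permutation of the multiples of $2^{-k}$ in $[0,1)$. These points therefore occupy distinct strata $[r/n,(r+1)/n)$ in each coordinate, and the remaining strata can be filled in any order.

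Theorem 1 cannot be proved by showing that all additive step functions with about $n$ steps are stably determined by the data. On the first $n=2^k$ Sobol' points, the pigeonhole principle gives two nonconstant Walsh functions, of the first and of the second input, that have $O(\sqrt n)$ steps and agree on the design. The point is that such functions cannot be smoothed cheaply. The proof has three parts.

1. If piecewise polynomial components cancel on a large enough part of the design, then each piece is constant. Consequently, at each scale, the oscillation of the components is controlled by the data and by their distance from polynomials (Lemmas 1 and 2).
2. The oscillation of a function grows at its maximal speed from one scale to the next only if the function is nearly linear there. The first part therefore forces a strictly slower growth (Lemma 3).
3. Few frequencies of one column are confounded with those of the others. With the slower growth, their contributions form a convergent geometric series.

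## 4 Comparisons with other designs and models

### 4.1 Hammersley designs, lattices and Latin hypercubes

The *Hammersley design* has indices $0\le i<n$ and first two columns $i/n$ and $h(i)$. Here $h$ is the map of Section 2.2 in an integer base $b$, with the identity permutation. The other columns play no role below. A *shifted rank-1 lattice* consists of the points $iv/n+\gamma$ modulo one, with $v\in\mathbb Z^d$ and $\gamma\in\mathbb R^d$.

**Theorem 3.** *Let $n\ge2$ and $\delta\ge0$. Under the Hammersley design, and under every shifted rank-1 lattice,*
$$\int_\Omega\mathbb E(Z(x)-\hat Z(x))^2\,dx\ge c\sigma^2n^{-\nu-1/2}.$$
*Under a design with two equal columns, the integral is at least $c\sigma^2$.*

The lattice case is the argument of Byrenheid et al. (2017), included for comparison. The last statement covers the diagonal Latin hypercube, so the Latin property alone does not even give consistency.

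In the first two cases, the expected uniform error is at least $c\sigma n^{-\nu/2-1/4}$, which is suboptimal for every $\nu>1/2$. For the value $\nu=5/2$ preferred by Chen and Tuo (2020), the Halton design gives $n^{-5/2}\sqrt{\log n}$, while the Hammersley design gives at best $n^{-3/2}$.

### 4.2 Dimension expansion

The projection pursuit model replaces $\Phi$ by $M^{-1}\sum_{k=1}^M\Phi_1(w_k^Tx)$. Theorem 2 does not extend to oblique directions, because a space-filling design has few points near the corners of the cube. For a related corner obstruction, see Doerr and Mayer (2019).

**Proposition 1.** *Fix $w_1,\dots,w_M$, and suppose that $w_1$ has exactly $q\ge1$ nonzero entries. Under a Halton-type design, the projection pursuit model satisfies $\sup_{x\in\Omega}\mathbb E(Z(x)-\hat Z(x))^2\ge c\sigma^2n^{-2\nu/q}$. Here $c$ also depends on $M$ and $w_1$.*

## 5 Discussion

We have shown that three standard sequences are optimal in order for additive Matérn models. One sequence serves all smoothness levels and all sample sizes. The conclusion is not a consequence of low discrepancy or of good projections, since the Hammersley design has both.

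Several questions remain. First, our constants depend on $d$ and $\nu$, and the proof makes them very large. The results concern the order in $n$ and give no guarantee for budgets such as $n=5d$. Second, Theorem 3 is only a lower bound, and we have not proved that it is attained. Third, Proposition 1 is a boundary effect. It leaves open whether Halton-type designs give a one-dimensional rate for oblique directions in the interior of the cube.

## Supplementary Materials

### S1 Preliminaries

Let $B=\beta_j^a$ and $N=|B|$. The definition of $h_j$ gives
$$h_j(r+Bq)=h_j(r)+h_j(q)/N\qquad(r<N).\tag{3}$$
Let $\mathcal I_N$ be the partition of $[0,1]$ into $N$ equal closed cells. The map $r\mapsto Nh_j(r)$ permutes $\{0,\dots,N-1\}$. Thus the residues modulo $B$ correspond to the cells of $\mathcal I_N$, and $h_j(i)$ lies in the cell assigned to the residue of $i$.

Call the integers $kN,\dots,kN+N-1$ an *aligned block* of length $N$. For any modulus $B$ with $|B|=N$, an aligned block is a complete residue system. Hence $n$ consecutive indices contain at most $n/N+2$ members of a residue class. It follows that an interval of length $\tau$ contains $h_j(i)$ for at most $C(n\tau+1)$ of these indices.

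For a continuous function $g$, let $e_m(g,I)$ be its uniform distance on $I$ from the polynomials of degree at most $m$. In particular, $e_0$ is half the oscillation. For $k\ge0$, define the seminorm
$$\omega_m(g,k)^2=\sum_{r=0}^{2^k}e_m(g,I_{k,r})^2,\qquad I_{k,r}=[(r-1)2^{-k},(r+1)2^{-k}]\cap[0,1].$$
Suppose $2^k\le N\le C2^k$. Each cell of $\mathcal I_N$ lies in some $I_{k,r}$, and each $I_{k,r}$ meets a bounded number of cells. Since oscillation is subadditive over adjacent intervals,
$$\sum_{I\in\mathcal I_N}e_m(g,I)^2\le C\omega_m(g,k)^2,\qquad \omega_0(g,k)^2\le C\sum_{I\in\mathcal I_N}e_0(g,I)^2.\tag{4}$$

For $m=\lceil s\rceil$, the Bramble–Hilbert lemma (Dupont and Scott, 1980, including fractional $s$), Sobolev embedding and scaling give $e_m(g,I)\le C|I|^\nu|g|_{H^s(I)}$. Summing the squares yields
$$\omega_m(g,k)\le C2^{-k\nu}\|g\|_{H^s(0,1)}.\tag{5}$$

### S2 Polynomial pieces that cancel are constant

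For $\lambda\in R^d$, write $\bar\lambda=\lambda_1+\dots+\lambda_d$. The next proof begins with an alternating sum over a parallelepiped, a classical way to annihilate ridge functions (Braess and Pinkus, 1993).

**Lemma 1.** *For each $m\ge1$ there are a finite set $\Lambda\subset R^d$ containing $0$ and a constant $C$ with the following property. Let $P_{j,\lambda}$, for $1\le j\le d$ and $\lambda\in R^d$, be real polynomials of degree at most $m$, where $P_{j,\lambda}$ does not depend on $\lambda_j$. Put*
$$U(\lambda)=\sum_{j=1}^dP_{j,\lambda}(h_j(\bar\lambda)).$$
*Then every coefficient of $P_{1,0}$, except possibly its constant term, is at most $C\max_{\lambda\in\Lambda}|U(\lambda)|$ in absolute value.*

*Proof.* **Removing the other components.** Let $\kappa=(m+1)(d-1)$. Choose nonzero indices $\theta_1,\dots,\theta_\kappa$ successively, each divisible by a high power of $\beta_2\cdots\beta_d$. We can arrange that, in each of the bases $\beta_2,\dots,\beta_d$, the nonzero digits of $\theta_t$ lie above those of all its predecessors. By the Chinese remainder theorem, we may also prescribe finitely many base-$\beta_1$ digits of each $\theta_t$. This freedom is used below.

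Let $\Pi$ be a still higher power of $\beta_2\cdots\beta_d$. For every multiple $i$ of $\Pi$, every $\epsilon\in\{0,1\}^\kappa$ and every $l\ge2$, there are no carries, and so
$$h_l(i+\epsilon\cdot\theta)=h_l(i)+\sum_t\epsilon_th_l(\theta_t).\tag{6}$$
Split $\{1,\dots,\kappa\}$ into sets $S_2,\dots,S_d$ of size $m+1$, and put
$$\lambda(i,\epsilon)=\Big(i,\sum_{t\in S_2}\epsilon_t\theta_t,\dots,\sum_{t\in S_d}\epsilon_t\theta_t\Big).$$
For $l\ge2$, the polynomial $P_{l,\lambda(i,\epsilon)}$ does not depend on $(\epsilon_t)_{t\in S_l}$. By (6), its argument is affine in these $m+1$ variables, so its alternating sum over them vanishes. With $Q_\epsilon=(-1)^{|\epsilon|}P_{1,\lambda(0,\epsilon)}$, we obtain
$$\sum_\epsilon(-1)^{|\epsilon|}U(\lambda(i,\epsilon))=\sum_\epsilon Q_\epsilon(h_1(i+\epsilon\cdot\theta))=:\mathcal L_i(Q).$$

Each $\mathcal L_i$ is a linear functional on the finite-dimensional space of all families $Q=(Q_\epsilon)$ of polynomials of degree at most $m$. We claim that $Q_0$ is constant if $\mathcal L_i(Q)=0$ for all multiples $i$ of $\Pi$. By linear algebra, each nonconstant coefficient of $Q_0$ is then a finite linear combination of these functionals. The lemma follows, with $\Lambda$ consisting of $0$ and the points $\lambda(i,\epsilon)$ involved.

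To prove the claim, write $h,b,\psi$ for $h_1,b_1,\psi_1$. For every $a$, each index is congruent modulo $\beta_1^a$ to a multiple of $\Pi$. Congruent indices have $h$-values within $b^{-a}$ of each other. By continuity, $\mathcal L_i(Q)=0$ for all $i\in R$.

**Integer case.** Take a power $N$ of $b$ with $N\ge\sum_t\theta_t$, and let $i=Nq-1$ with $q\ge1$. By (3),
$$h(i)=h(N-1)+\frac{h(q-1)}N,\qquad h(i+\epsilon\cdot\theta)=h(\epsilon\cdot\theta-1)+\frac{h(q)}N\quad(\epsilon\ne0).$$
Hence $F(h(q-1))=G(h(q))$ for all $q\geq1$, where $F(y)=Q_0(h(N-1)+y/N)$ and $G$ is a polynomial. Now
$$h(q)-h(q-1)=\begin{cases}\psi(1)/b>0,&q\equiv1\pmod b,\\ \psi(1)/b^2-\psi(b-1)/b<0,&q\equiv b\pmod{b^2}.\end{cases}$$
Each case gives infinitely many values of $h(q-1)$. So $F$ equals two different translates of $G$. A periodic polynomial is constant, and hence $G$, $F$ and $Q_0$ are constant.

**Polynomial case.** Here addition is digitwise. For each pair $(v,u)\in\mathbb F_p^\kappa\times\mathbb F_p$, reserve $m$ digit positions in base $\beta_1$, with different pairs using different positions. Prescribe that $\theta_t$ has the digit $v_t$ at these positions. Then $\epsilon\cdot\theta$ has the digit $v\cdot\epsilon$ there.

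Let $i$ have the digit $0$ or $u$ at each position reserved for $(v,u)$, and $0$ elsewhere. As vectors indexed by $\epsilon$,
$$\big(h(i+\epsilon\cdot\theta)\big)_\epsilon=\big(h(\epsilon\cdot\theta)\big)_\epsilon+\sum_{v,u}\tau_{v,u}W_{v,u},\qquad W_{v,u}=\big(\psi(u+v\cdot\epsilon)-\psi(v\cdot\epsilon)\big)_\epsilon.$$
The numbers $\tau_{v,u}$ range independently over sets of $2^m>m$ values. The polynomial $F(y)=\sum_\epsilon Q_\epsilon(y_\epsilon)$ has degree at most $m$ and vanishes at all these points. It therefore vanishes for all real $\tau_{v,u}$.

It remains to show that the $W_{v,u}$ span the whole space. Since $\psi$ is nonconstant on $\mathbb F_p$, there is a nontrivial character $\chi$ of $\mathbb F_p$ with $\hat\psi=\sum_u\overline{\chi(u)}\psi(u)\ne0$. Then
$$\sum_u\overline{\chi(u)}\,W_{v,u}=\hat\psi\,\big(\chi(v\cdot\epsilon)\big)_\epsilon.$$
As $v$ varies, these are multiples of the restrictions to $\{0,1\}^\kappa$ of all characters of $\mathbb F_p^\kappa$, and so they span. Thus $F$ is identically zero, and every $Q_\epsilon$ is constant. ∎

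### S3 An inequality at a single scale

**Lemma 2.** *For each $m\ge1$ there are an integer $L$ and a constant $C$ such that the following holds. If $k\ge0$, $J$ consists of $n\ge L2^k$ consecutive indices, and $f(x)=\sum_jf_j(x_{(j)})$ with continuous $f_j$, then*
$$\sum_j\omega_0(f_j,k)^2\le C\sum_j\omega_m(f_j,k)^2+C\,\frac{2^k}n\sum_{i\in J}f(x_i)^2.$$

*Proof.* By symmetry, it suffices to bound $\omega_0(f_1,k)$. We may assume $n=L2^k$, by choosing among $\lfloor n/(L2^k)\rfloor$ disjoint sub-blocks the one with the smallest sum of squares.

Take $\Lambda$ from Lemma 1. Choose $a$ such that $\bar\lambda<b_j^a$ for all $\lambda\in\Lambda$ and all $j$, and put
$$\Lambda'=\{\lambda+(t,0,\dots,0):\lambda\in\Lambda,\ t<(b_1\cdots b_d)^a\}.$$
Let $\rho$ be a power of $b_1$ larger than $3d$.

**Nearly equal moduli.** We will find powers $B_j$ of $\beta_j$ whose sizes $N_j=|B_j|$ lie in $[\rho2^k,C2^k]$, and which have the following property once $L$ is a large enough constant. Write $q_j(i)$ and $r_j(i)$ for the quotient and remainder of $i$ on division by $B_j$. Every residue class corresponding to a cell of $\mathcal I_{N_1/\rho}$ in the first coordinate contains an index $i'$ with
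$$i'+\mu\cdot B\in J,\qquad q_j(i'+\mu\cdot B)=q_j(i')+\bar\mu\qquad(\mu\in\Lambda',\ 1\le j\le d).\tag{7}$$

In the integer case, put $\xi=1/(4\rho)$, and fix $\eta\in(0,1)$ with $\eta\bar\mu<\xi$ for all $\mu\in\Lambda'$. We can choose the $B_j$ with $|B_l/B_j-1|\le\eta$ for all $j,l$. Indeed, the curve $y\mapsto(y/\log b_j)_j$ in $(\mathbb R/\mathbb Z)^d$ is totally bounded, so a bounded segment of it is as dense in the whole curve as we wish. Subtracting a point of that segment shows that every interval of a certain fixed length contains a $y$ for which $e^y$ is close, in ratio, to a power of each $b_j$.

With these moduli, the quotient identity in (7) holds whenever each $i'/B_j$ is at distance at least $\xi$ from the integers. The given residue class has $\rho$ members among the first $B_1$ elements of $J$, spaced $B_1/\rho$ apart. For each $j$, at most three multiples of $B_j$ are near enough to exclude a member. Each excludes at most one, because $2\xi B_j\le B_1/\rho$. Since $\rho>3d$, some member remains. The inclusion in (7) holds for large $L$.

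In the polynomial case, let $u$ be a power of $p$ exceeding the degree of every entry of every $\mu\in\Lambda'$. Give all the $B_j$ the same degree $D$, a multiple of $u\prod_j\deg\beta_j$. Each $B_j$ is then a monic polynomial in $z^u$, so $\deg(B_l-B_j)\le D-u$. Therefore $\mu\cdot B-\bar\mu B_j$ has degree less than $D$, and the quotient identity holds for every $i'$. For large $L$, the set $J$ contains an aligned block of length $p^{D+u}$. This block meets every residue class and is stable under adding $\mu\cdot B$, so we take $i'$ in it.

**Applying Lemma 1.** Fix a cell $I\in\mathcal I_{N_1/\rho}$ and its index $i'$. By the Chinese remainder theorem, there is a $t<(b_1\cdots b_d)^a$ such that $\beta_j^a$ divides $q_j(i')+t$ for every $j$. Put $i=i'+tB_1$, which lies in the same residue class. By (7) and two uses of (3), for $\lambda\in\Lambda$,
$$h_j(i+\lambda\cdot B)=y_j(\lambda)+\frac{h_j(\bar\lambda)}{N_j},\qquad y_j(\lambda):=h_j(r_j(i+\lambda\cdot B))+\frac{h_j(q_j(i))}{N_j}.$$

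Let $I_j(\lambda)$ be the cell assigned to $i+\lambda\cdot B$ in coordinate $j$. We use the partition $\mathcal I_{N_1/\rho}$ for $j=1$, and $\mathcal I_{N_j}$ for $j\ge2$. Both $y_j(\lambda)$ and $I_j(\lambda)$ are defined for all $\lambda\in R^d$, and neither depends on $\lambda_j$. Let $P_{j,\lambda}(y)$ be the best approximation of degree at most $m$ to $f_j$ on $I_j(\lambda)$, evaluated at $y_j(\lambda)+y/N_j$. Then, for $\lambda\in\Lambda$,
$$|U(\lambda)|\le|f(x_{i+\lambda\cdot B})|+\sum_je_m(f_j,I_j(\lambda)).$$
We have $I_1(0)=I$ and $y_1(0)=h_1(i)\in I$. So $I$ corresponds to values of $y$ in $[-\rho,\rho]$, and Lemma 1 gives
$$e_0(f_1,I)^2\le C\sum_{\lambda\in\Lambda}\Big\{f(x_{i+\lambda\cdot B})^2+\sum_je_m(f_j,I_j(\lambda))^2\Big\}.$$
Sum over $I$. For fixed $\lambda$, the indices $i+\lambda\cdot B$ are distinct elements of $J$. Each cell is assigned to boundedly many elements of $J$, because $|J|=L2^k$. The lemma now follows from (4). ∎

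### S4 Slower growth across scales

Take $L$ from Lemma 2 with $m=\lceil s\rceil$. Fix $f\in\mathcal H$, a representation with $\sum_j\|f_j\|_{H^s}^2\le C\|f\|_{\mathcal H}^2$, and a Halton-type design of size $n\ge L$. Put
$$E=n^{-\nu}\|f\|_{\mathcal H}+\Big(\sum_{i\in J}f(x_i)^2\Big)^{1/2}.$$
The small factor $1-\vartheta$ in the next proof is a discrete form of the effect found by Bourgain, Brezis and Mironescu (2001): norms defined by first differences blow up as the smoothness tends to one.

**Lemma 3.** *There is a constant $\alpha\in(0,1/2)$, independent of $f$ and $J$, and there is a function $g(x)=\sum_jg_j(x_{(j)})$ with continuous components, such that*
$$\sup_\Omega|f-g|\le CE,\qquad\sum_{i\in J}g(x_i)^2\le CE^2,\qquad\sum_{I\in\mathcal I_N}e_0(g_j,I)^2\le C(n/N)^{2\alpha}E^2$$
*for all $j$ and all $1\le N\le n$.*

*Proof.* Let $k^*$ be the largest integer with $L2^{k^*}\le n$. Lemma 2 and (5) give
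$$\sum_j\omega_0(f_j,k^*)^2\le CE^2.\tag{8}$$
For $0\le k\le k^*$, let $g_{j,k}$ be the piecewise linear interpolant of $f_j$ at the multiples of $2^{-k}$, and put $g_j=g_{j,k^*}$. On a cell $I\in\mathcal I_{2^{k^*}}$, we have $|f_j-g_j|\le2e_0(f_j,I)$. Each such cell contains boundedly many of the values $h_j(i)$, $i\in J$. So (8) proves the first two assertions.

Put $w_{j,l}=g_{j,l}-g_{j,l-1}$ and $A_k=\sum_j\|g_{j,k}'\|_{L^2}^2$. The derivative $g_{j,l-1}'$ is an orthogonal projection of $g_{j,l}'$, so
$$\sum_j\|w_{j,l}'\|_{L^2}^2=A_l-A_{l-1}.$$
Also $A_k\le2^{k+2}\sum_j\omega_0(g_j,k)^2$. The same bound holds with $f_j$ in place of $g_j$, so $A_{k^*}\le CnE^2$ by (8).

The function $w=w_{j,l}$ is a sum of hat functions with non-overlapping supports of length $2^{1-l}$. Their squared heights sum to $2^{-l-1}\|w'\|_{L^2}^2$. For $l>k$, each hat contributes to at most two of the $I_{k,r}$, and hence
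$$\omega_1(w,k)^2\le\omega_0(w,k)^2\le2^{-l}\|w'\|_{L^2}^2.\tag{9}$$
For $l\le k$, the function $w$ is linear on $I_{k,r}$ unless $r2^{-k}$ is a knot of $w$. At a knot, $e_1(w,I_{k,r})$ is at most $2^{-k}$ times the larger adjacent absolute slope. This gives $\omega_1(w,k)^2\le2^{l+1-2k}\|w'\|_{L^2}^2$. In both cases,
$$2^k\omega_1(w,k)^2\le2\cdot2^{-|k-l|}\|w'\|_{L^2}^2.$$

Apply Lemma 2 to $g$, and use $\omega_m\le\omega_1$. Since $g_j=g_{j,0}+\sum_lw_{j,l}$ and $g_{j,0}$ is linear, the triangle and Cauchy–Schwarz inequalities give
$$A_k\le C\sum_{l=1}^{k^*}2^{-|k-l|/2}(A_l-A_{l-1})+C\,4^kE^2/n\qquad(0\le k\le k^*).$$
Let $2^{-1/4}\le\vartheta<1$ and $S=\sum_{k=0}^{k^*}\vartheta^kA_k$. Multiply by $\vartheta^k$, sum over $k$, and sum by parts:
$$\begin{aligned}S&\le C_1\sum_{l=1}^{k^*}\vartheta^l(A_l-A_{l-1})+C_1\vartheta^{k^*}nE^2\\&\le C_1(1-\vartheta)S+C_1\vartheta^{k^*}(A_{k^*}+nE^2).\end{aligned}$$
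The constant $C_1$ does not depend on $\vartheta$. Fix $\vartheta=2^{-\eta}$, with $\eta\in(0,1/4]$ so small that $C_1(1-\vartheta)\le1/2$. Then $S\le C\vartheta^{k^*}nE^2$, and so $A_k\le C(2^k/n)^\eta nE^2$.

Finally, $\omega_0(g_{j,k},k)^2\le C2^{-k}A_k$ by the Cauchy–Schwarz inequality. Together with (9), this yields
$$\omega_0(g_j,k)\le C\sum_{l=k}^{k^*}(2^{-l}A_l)^{1/2}\le C(n/2^k)^{(1-\eta)/2}E.$$
Take $\alpha=(1-\eta)/2$, and use (4) with $k=\min\{k^*,\lfloor\log_2N\rfloor\}$. ∎

### S5 Proof of Theorem 1

Bounded values of $n$ are covered by $\sup_\Omega|f|\le\|f\|_{\mathcal H}$, so assume that $n$ is large. Take $g$ from Lemma 3. It suffices to show that each $g_j$ has oscillation at most $CE$ on $[0,1]$, because $|g(x_i)|\le CE$ at any design point. By symmetry, we treat $g_1$. Write $b=b_1$.

Let $c_0=1/d$ in the integer case and $c_0=1/(2p)$ in the polynomial case. Let $t^*$ be the largest integer with $b^{t^*}\le c_0n$. For $0\le t\le t^*$, put
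$$V_t=b^{-t}(n/b^t)^{2\alpha}E^2.$$

Let $\Gamma_t$ be the set of characters of the additive group of residues modulo $\beta_1^t$, regarded as functions on $R$. These sets increase with $t$. Let $u^{(t)}(i)$ be the mean of $g_1$ over the cell of $\mathcal I_{b^t}$ assigned to $i$. Then
$$u^{(t)}=\sum_{\chi\in\Gamma_t}c_\chi\chi.$$
The coefficients $c_\chi$ do not depend on $t$, because $u^{(t-1)}$ is a conditional average of $u^{(t)}$. Parseval's identity and Lemma 3 give
$$\sum_{\chi\in\Gamma_t\setminus\Gamma_{t-1}}|c_\chi|^2\le CV_t\qquad(1\le t\le t^*).\tag{10}$$

**Filtering out the other columns.** The filter below resembles the device of Haraux (1989) for Ingham-type inequalities. Fix $t$, and put $T=b^t$ and $Q=\lfloor c_0n/T\rfloor\ge c_0n/(2T)$. Let $B_j$ now be the largest power of $\beta_j$ with $N_j=|B_j|\le T$.

There is an index $i_0$ such that
$$i_0+r+\sum_{j=1}^dq_jB_j\in J\qquad\text{whenever }r<T\text{ and all }q_j<Q.$$
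In the integer case, take $i_0=\min J$. In the polynomial case, take the first index of an aligned block in $J$ whose length is a power of $p$ and is at least $c_0n$. The set $J_0=\{i_0+r+qB_1:r<T,\ q<Q\}$ has at least $c_0n/2$ elements, and contains each residue modulo $B_1$ exactly $Q$ times.

Let $u_j(i)$ be the mean of $g_j$ over the cell of $\mathcal I_{N_j}$ assigned to $i$, so that $u_1=u^{(t)}$. Put $u=\sum_ju_j$. Each cell is assigned to at most $Cn/T$ indices in $J$, so Lemma 3 gives
$$\sum_{i\in J}u(i)^2\le C(n/T)^{1+2\alpha}E^2=CnV_t.$$

For $l\ge2$, define the commuting operators
$$\mathcal M_lv(i)=\frac1Q\sum_{q<Q}v(i+qB_l).$$
Then $\mathcal M_lu_l=u_l$. Also $\mathcal M_l\chi=\gamma_l(\chi)\chi$, where $\gamma_l(\chi)=Q^{-1}\sum_{q<Q}\chi(qB_l)$. Hence
$$\prod_{l\ge2}(1-\mathcal M_l)\,u=\sum_{\chi\in\Gamma_t}c_\chi\prod_{l\ge2}(1-\gamma_l(\chi))\,\chi.$$
The left side is a signed sum of $2^{d-1}$ averages of translates of $u$, and each translation maps $J_0$ injectively into $J$. Taking the mean square over $J_0$ gives
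$$\sum_{\chi\in\Gamma_t}|c_\chi|^2\prod_{l\ge2}|1-\gamma_l(\chi)|^2\le CV_t.$$
Call $\chi\in\Gamma_t$ *confounded at level $t$* if $|\gamma_l(\chi)|>1/2$ for some $l\ge2$. We have shown that
$$\sum_{\chi\in\Gamma_t\text{ not confounded at level }t}|c_\chi|^2\le CV_t.\tag{11}$$

**Counting confounded characters.** Let $1\le a\le t$. The element $B_l$ is invertible modulo $\beta_1^a$. So for nontrivial $\chi\in\Gamma_a$, each complete aligned block of $b^a$ values of $q$ contributes zero to $\gamma_l(\chi)$. The remaining values of $q$, of which there are at most $Q$, give distinct residues $qB_l$. By Parseval's identity,
$$\sum_{\chi\in\Gamma_a\setminus\{1\}}|\gamma_l(\chi)|^2\le b^a/Q.$$
Thus at most $Cb^{a+t}/n$ nontrivial characters in $\Gamma_a$ are confounded at level $t$.

**Summation.** Split $\Gamma_a\setminus\Gamma_{a-1}$ into classes $\Gamma_{a,t}$, $a\le t\le t^*$. A character belongs to $\Gamma_{a,t}$ if $t$ is the first level, starting from $a$, at which it is confounded. Characters that are never confounded are placed in $\Gamma_{a,t^*}$. Then
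$$|\Gamma_{a,t}|\le Cb^{a+t}/n,\qquad\sum_{\chi\in\Gamma_{a,t}}|c_\chi|^2\le CV_t.$$
The first bound is the count above if $t<t^*$, and follows from $b^{t^*}\ge cn$ if $t=t^*$. The second is (10) if $t=a$, and is (11) at level $t-1$ if $t>a$.

By the Cauchy–Schwarz inequality and $\alpha<1/2$,
$$\sum_{\chi\in\Gamma_{t^*}\setminus\{1\}}|c_\chi|\le CE\sum_{t=1}^{t^*}\sum_{a=1}^t\Big(\frac{b^a}n\Big)^{1/2}\Big(\frac n{b^t}\Big)^\alpha\le CE\sum_{t=1}^{t^*}\Big(\frac{b^t}n\Big)^{1/2-\alpha}\le CE.$$
So the means of $g_1$ over the cells of $\mathcal I_{b^{t^*}}$ differ by at most $CE$. By Lemma 3, the oscillation of $g_1$ on each of these cells is also at most $CE$. This completes the proof. ∎

### S6 Proof of Theorem 2

Put $G=Z-\hat Z$, with canonical metric $\varrho(x,x')=\{\mathbb E(G(x)-G(x'))^2\}^{1/2}$. The passage from variances to the uniform error uses metric entropy, as in Tuo and Wang (2020).

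**Upper bounds.** Let $n'=\min\{n,\lfloor(n/\delta)^{1/(2\nu+1)}\rfloor\}$, with $n'=n$ if $\delta=0$. Apply Theorem 1 to $\lfloor n/n'\rfloor$ disjoint sub-blocks of length $n'$, and average:
$$f(x)^2\le C\Big\{(n')^{-2\nu}\|f\|_{\mathcal H}^2+\frac{n'}n\sum_{i\in J}f(x_i)^2\Big\}.$$
By (1), $\mathbb EG(x)^2\le C\sigma^2\{(n')^{-2\nu}+\delta n'/n\}\le C\sigma^2\varepsilon_n^2$.

Taking $a=0$ in (1) gives
$$\varrho(x,x')^2\le\mathbb E(Z(x)-Z(x'))^2\le C\sigma^2\|x-x'\|^{\min\{\nu,1\}}.$$
So the covering numbers of $(\Omega,\varrho)$ satisfy $\mathcal N(y)\le(1+C\sigma/y)^C$, and its diameter is at most $C\sigma\varepsilon_n$. Dudley's inequality (Vershynin, 2018, Theorem 8.1.3) gives
$$\mathbb E\sup_\Omega|G|\le C\sigma\varepsilon_n+C\int_0^{C\sigma\varepsilon_n}\sqrt{\log\mathcal N(y)}\,dy\le C\sigma\varepsilon_n\sqrt{\log n}.$$

**Lower bounds.** Fix $\zeta\in C^\infty(\mathbb R)$ that is positive on $(0,1)$ and zero elsewhere. For any design, at least $n$ of the intervals $(k/(2n),(k+1)/(2n))$, $0\le k<2n$, contain no first coordinate of a design point. For each such $k$, the function $\zeta(2nx_{(1)}-k)$ vanishes on the design and has norm at most $Cn^\nu$.

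Choose $y_k\in\Omega$ with first coordinate $(k+1/2)/(2n)$. By (2), $\mathbb EG(y_k)^2\ge c\sigma^2n^{-2\nu}$, and $\varrho(y_k,y_l)\ge c\sigma n^{-\nu}$ for $k\ne l$. Sudakov's inequality (Vershynin, 2018, Theorem 7.4.1) gives
$$\mathbb E\max_kG(y_k)\ge c\min_{k\ne l}\varrho(y_k,y_l)\sqrt{\log n}\ge c\sigma n^{-\nu}\sqrt{\log n}.\qquad∎$$

### S7 Proofs of Theorem 3 and Proposition 1

*Proof of Theorem 3.* For the first assertion, by (2), it suffices to find $f\in\mathcal H$ that vanishes on the design and satisfies $\int_\Omega f^2\ge c$ and $\|f\|_{\mathcal H}\le Cn^{s/2}$.

For the Hammersley design, let $N$ be the least power of $b$ with $N\ge\sqrt n$. With $\zeta$ as above, define
$$f_1(y)=\sum_{0\le q<n/N}\zeta(h(q))\,\zeta(ny/N-q),\qquad f_2(y)=\sum_{0\le r<N}\zeta(r/N)\,\zeta\big(N(y-h(r))\big).$$
Within each sum, the supports do not overlap. If $i=r+Nq<n$ with $r<N$, then (3) gives
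$$f_1(i/n)=\zeta(h(q))\,\zeta(r/N)=f_2(h(i)).$$
So $f(x)=f_1(x_{(1)})-f_2(x_{(2)})$ vanishes on the design. The $k$th derivatives of $f_1$ and $f_2$ are $O(n^{k/2})$, so $\|f\|_{\mathcal H}\le Cn^{s/2}$ by interpolation. For $W$ uniform on $[0,1]$,
$$\int_\Omega f^2\ge\operatorname{Var}f_2(W)\ge\frac1N\sum_{r<N}\zeta(r/N)^2\operatorname{Var}\zeta(W)\ge c.$$

For a lattice, the pigeonhole principle gives integers $(k,l)\ne(0,0)$ with $|k|,|l|\le\sqrt n$ and $kv_1\equiv lv_2\pmod n$. The function
$$f(x)=\cos2\pi k(x_{(1)}-\gamma_1)-\cos2\pi l(x_{(2)}-\gamma_2)$$
has the required properties.

If two columns are equal, apply (2) to the difference of the corresponding inputs. ∎

*Proof of Proposition 1.* For each $j$ in the support of $w_1$, let $N_j$ be the least power of $b_j$ with $N_j\ge n^{1/q}$. Restrict coordinate $j$ to the first cell of $\mathcal I_{N_j}$ if the $j$th entry of $w_1$ is positive, and to the last cell otherwise. By the Chinese remainder theorem, the indices assigned to all these cells form one residue class, with a modulus of size $\prod_jN_j\ge n$. At most three design indices belong to it.

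Every design point with $w_1^Tx<\min_{y\in\Omega}w_1^Ty+cn^{-1/q}$ has its index in this class. Hence the range of $w_1^Tx$ contains an open interval of length $cn^{-1/q}/4$ that is free of projected design points. A bump of height one on this interval defines a function of $w_1^Tx$ that vanishes on the design. Its norm in the Hilbert space of the projection pursuit kernel is at most $Cn^{\nu/q}$. Inequality (2), which holds for any kernel, completes the proof. ∎
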